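\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}
\title{Concave Gauges for Multidimensional Opinion Dynamics with Confirmation Bias: Network-Independent Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abedinzadeh and Akyol proved that multi-layer opinion dynamics with confirmation bias converge to a unique steady state when the source weights have small Lipschitz constants. We replace their hypothesis by weaker ones and prove matching converses. To a population of agents we attach two indices $\sigma\le\rho$, each obtained by optimizing over one concave function on $[0,1]$. The earlier hypothesis implies $\rho<1$. If $\rho<1$, the dynamics contract on every network, static or switching. If $\sigma<1$, every static network has a unique steady state, which attracts all trajectories provided that each updated opinion is nondecreasing in its own previous value. Conversely, suppose that an agent's source weights depend only on its own opinions and that its response to the sources lies in $(0,1)$. Then copies of the agents, together with unbiased agents, form a static network with two steady states if $\sigma>1$, and a periodic network with two periodic trajectories if $\rho>1$. For sources with extreme opinions and bias profiles valued in $(0,1)$, we obtain explicit results. The admissible Lipschitz constant of a common exponential profile rises from $1$ to $e$, which is optimal. If mismatch is measured topic by topic, every nonincreasing Lipschitz profile with a convex square root gives global convergence, however steep it is.
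\end{abstract}

\section{Introduction}
\label{sec:intro}

A person's position on one issue is often a good predictor of his or her position on others \cite{dellaposta}. People also pay more attention to sources that already agree with them, a habit known as \emph{confirmation bias} \cite{nickerson}. Opinions thus determine attention, and attention in turn moves opinions on several topics at once. A basic question is whether this feedback leaves a society with one long-run state, or with several among which history decides.

In the DeGroot model \cite{degroot}, the Friedkin--Johnsen (FJ) model \cite{fj}, and their linear multi-topic versions \cite{parsegov,coupled}, influence weights do not depend on opinions, and the question is one of linear algebra. The Hegselmann--Krause model \cite{hk} switches links on and off at a confidence threshold and has many steady states. Mao, Bolouki, and Akyol \cite{mao1} kept the peer links of the FJ model fixed and let the weights of external sources vary continuously with the state. They proved convergence under a norm bound. Two competing sources with piecewise linear bias are treated in \cite{mao2}.

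The closest work is that of Abedinzadeh and Akyol \cite{aa}, who introduced the multi-layer model studied here. Their main theorem gives contraction in the infinity norm when a number $\kappa$, formed from the Lipschitz constants of the source weights, is below one. We know of no stronger convergence result for this model. An attractive feature of the condition $\kappa<1$ is that it does not involve the social graph. However, it sees only the largest slope of each bias function, so it excludes strong bias even when strong bias is harmless. It also says nothing about what happens when it fails.

We ask which populations are well behaved on \emph{every} social graph. The answer is expressed through a positive concave function on the opinion interval, which we call a gauge. The theorem of \cite{aa} corresponds to the constant gauge. Our contributions are the following.
\begin{itemize}
\item We define indices $\sigma\le\rho$ such that $\kappa<1$ implies $\rho<1$. If $\rho<1$, the update is a contraction in an explicit metric that does not depend on the graph. If $\sigma<1$, the fixed point is unique, and it is globally attracting when each updated opinion is nondecreasing in its own previous value (Theorem~\ref{thm:suff}).
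\item Both thresholds are exact for agents who respond only to their own opinions and whose responses lie in $(0,1)$. From copies of these agents and ordinary FJ agents, we construct a static network with two fixed points when $\sigma>1$, and a switching network with two periodic trajectories when $\rho>1$ (Theorem~\ref{thm:conv}). The critical value $1$ is not decided.
\item If such agents also judge each topic separately, $\sigma$ is determined by explicit inequalities that involve at most two agents at a time (Theorem~\ref{thm:pair}).
\item For nonincreasing Lipschitz bias profiles valued in $(0,1)$, we remove the bound on the slope in two cases: extreme sources with topic-wise mismatch and profiles with a convex square root, and one source with the same opinion on all topics and concave profiles. For extreme sources, arbitrary mismatch weights, and a common exponential profile, we raise the bound from $1$ to its optimal value $e$ (Corollaries~\ref{cor:sqrt}--\ref{cor:concave}).
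\item In the complementary situation where the graph is known and the bias functions are known only through their Lipschitz constants, we give a necessary and sufficient condition (Theorem~\ref{thm:fixed}).
\end{itemize}

Several of our tools are established ones. Contraction in state-dependent weighted infinity norms was developed by Coogan \cite{coogan}, within the framework of Forni and Sepulchre \cite{forni}. The same change of variable is the potential method of correlation decay \cite{lly}. The inequality behind $\sigma$ extends the Brezis--Oswald uniqueness condition \cite{bo}, which corresponds to the weight $\phi(u)=u$. Our converse for switching networks is analogous to the Rota--Strang theorem for matrix products \cite{rota}, and we use Brouwer's theorem as is customary in nonlinear Perron--Frobenius theory \cite{ln}. The main new point is that a single concave weight handles all graphs at once, and that its nonexistence can be turned into a finite network on which the conclusion fails.

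Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the model and the two indices. Section~\ref{sec:main} states the general theorems, which are proved in the appendices. Section~\ref{sec:profiles} applies them to specific bias profiles. Section~\ref{sec:concl} discusses limitations.

\section{Preliminaries}
\label{sec:prelim}

We write $\I\triangleq[0,1]$ and $[q]\triangleq\{1,\dots,q\}$. Vectors are bold, and vector inequalities and absolute values are taken entrywise. The symbol $\circ$ denotes the entrywise product, and ``a.e.'' refers to Lebesgue measure. By Rademacher's theorem, a locally Lipschitz function is differentiable a.e.

There are $n$ agents, $m$ sources, and $q$ topic layers. A \emph{coordinate} is a pair $p=(l,i)\in[q]\times[n]$. The state $\x\in\I^{nq}$ has entries $x_p$, and $\hat\x_i\in\I^q$ lists the opinions of agent $i$. The innate opinion at $p$ is $s_p\in\I$. Source $k$ holds the fixed opinion $\hat\y_k=(y_{1,k},\dots,y_{q,k})\in\I^q$.

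A \emph{gauge} is a continuous concave function $\phi:\I\to(0,\infty)$. Its extreme values are $\phi_{\min}$ and $\phi_{\max}$. For all but countably many $u$ it has a tangent line, and
\begin{equation}
L_\phi(u,v)\triangleq\phi(u)+\phi'(u)(v-u)\ \ge\ \phi(v),\qquad v\in\I.
\label{eq:tangent}
\end{equation}
A gauge defines the metric
\begin{equation*}
D_\phi(\x,\z)\triangleq\max_p\left|\int_{z_p}^{x_p}\frac{du}{\phi(u)}\right|,
\end{equation*}
which lies between $\|\x-\z\|_\infty/\phi_{\max}$ and $\|\x-\z\|_\infty/\phi_{\min}$.

\section{Opinion Dynamics Model}
\label{sec:model}

The model of \cite{aa} is $\x[t+1]=f(\x[t])$, where for $p=(l,i)$
\begin{equation}
f_p(\x)=(1-\alpha_p)s_p+\alpha_p(W\x)_p+\alpha_p\sum_{k=1}^m b_{p,k}(\x)\,(y_{l,k}-s_p).
\label{eq:model}
\end{equation}
Its ingredients are as follows.
\begin{enumerate}
\item The \emph{susceptibilities} $\alpha_p\in\I$ form the matrix $A\triangleq\diag(\alpha_p)$.
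\item The \emph{social operator} is $W=[\Lambda_{l,j}W_j]_{l,j=1}^q$. Here $W_j\in\I^{n\times n}$ is the graph of layer $j$, and the $\Lambda_{l,j}$ are nonnegative diagonal matrices with $\sum_j\Lambda_{l,j}=I$.
\item The \emph{source weight} $b_{p,k}(\x)$ measures the influence of source $k$ on coordinate $p$.
\end{enumerate}
The next three assumptions are in force everywhere.

\begin{asm}
\label{asm:W}
Each $W_j$, and hence $W$, is row-stochastic, and $\alpha_p\le\bar\alpha<1$ for all $p$.
\end{asm}

\begin{asm}
\label{asm:convex}
For all $p$, $k$, and $\x$, we have $b_{p,k}(\x)\ge0$ and $\alpha_p\bigl(1+\sum_kb_{p,k}(\x)\bigr)\le1$.
\end{asm}

\begin{asm}
\label{asm:lip}
Each $b_{p,k}$ has a finite Lipschitz constant $\mu_{p,k}$ for the norm $\|\cdot\|_\infty$.
\end{asm}

The hypotheses of \cite[Theorem~1]{aa} amount to these three together with
\begin{equation}
\kappa\triangleq\max_p\,(\alpha_p+d_p)<1,\qquad
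d_p\triangleq\alpha_p\sum_k\mu_{p,k}\,|y_{l,k}-s_p|.
\label{eq:kappa}
\end{equation}

To separate the agents from the graph, define the \emph{attention shares} and the \emph{response} of coordinate $p$ by
\begin{equation*}
a_{p,k}\triangleq\frac{\alpha_p}{1-\alpha_p}\,b_{p,k},\qquad
F_p(\x)\triangleq s_p+\sum_ka_{p,k}(\x)(y_{l,k}-s_p).
\end{equation*}
The shares are nonnegative and sum to at most one. Thus $F_p$ is a Lipschitz function with values in $\I$, and
\begin{equation}
f(\x)=AW\x+(I-A)F(\x).
\label{eq:split}
\end{equation}
We call $F$ the \emph{population} and $(A,W)$ the \emph{network}. Whenever the network is varied, the attention shares are held fixed. Condition~\eqref{eq:kappa} is a property of the population in this sense, because $d_p/(1-\alpha_p)$ depends only on the Lipschitz constants of the shares and on the distances $|y_{l,k}-s_p|$.

For a gauge $\phi$ and a number $\lambda\ge0$, consider the inequalities
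\begin{align}
\sum_r|\partial_rF_p(\x)|\,\phi(x_r)&\le\lambda\,\phi(F_p(\x)),
\label{eq:R}\\
\partial_pF_p(\x)\,\phi(x_p)+\sum_{r\ne p}|\partial_rF_p(\x)|\,\phi(x_r)&\le\lambda\,L_\phi(x_p,F_p(\x)).
\label{eq:S}
\end{align}
Let $\rho(\phi)$ be the least $\lambda\ge0$ for which \eqref{eq:R} holds for all $p$ and a.e.\ $\x$. Define $\sigma(\phi)$ from \eqref{eq:S} in the same way. The \emph{contraction index} and the \emph{uniqueness index} of the population are
\begin{equation*}
\rho\triangleq\inf_\phi\rho(\phi),\qquad\sigma\triangleq\inf_\phi\sigma(\phi).
\end{equation*}
For fixed $\lambda$, both inequalities are linear in one unknown function of one variable, whatever the values of $n$, $m$, and $q$.

\begin{rem}
\label{rem:compare}
By \eqref{eq:tangent} and the choice $\phi\equiv1$,
\begin{equation*}
\sigma\le\rho\le\max_p\frac{d_p}{1-\alpha_p}.
\end{equation*}
The right side is below one exactly when $\kappa<1$.
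\end{rem}

\begin{lem}
\label{lem:basic}
The following hold for each of \eqref{eq:R} and \eqref{eq:S}.

(a) For a fixed gauge and fixed $\lambda$ and $p$, the Lipschitz functions $F_p:\I^{nq}\to\I$ that satisfy the inequality a.e.\ form a convex set containing the constants.

(b) Let $\phi$ be continuous and concave on $\I$ and positive on $(0,1)$. If $F_p$ takes values in $(0,1)$ and satisfies the inequality for $(\phi,\lambda)$, then it satisfies it for the gauge $\phi+\epsilon$ with constant $\lambda+O(\epsilon)$ as $\epsilon\downarrow0$.
\end{lem}

\begin{proof}
(a) The left sides are convex in $F_p$ and vanish for constants. The right sides are concave in $F_p$ and nonnegative. (b) Adding $\epsilon$ to $\phi$ raises the left side by at most $\epsilon$ times the Lipschitz constant of $F_p$. The factor that multiplies $\lambda$ increases, and it is at least $\min_\x\phi(F_p(\x))>0$.
\end{proof}

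\section{Convergence and Fixed-Point Analysis}
\label{sec:main}

\subsection{Convergence Analysis}

We say that the dynamics have \emph{no overshoot} if each $f_p$ is nondecreasing in $x_p$. Nothing is required of the dependence on other coordinates.

\begin{thm}
\label{thm:suff}
Let Assumptions~\ref{asm:W}--\ref{asm:lip} hold.

(a) Suppose that $\rho<1$, and let $\phi$ be a gauge with $\rho(\phi)<1$. Then, on every network,
\begin{equation*}
D_\phi(f(\x),f(\z))\le\Bigl(1-(1-\bar\alpha)(1-\rho(\phi))\frac{\phi_{\min}}{\phi_{\max}}\Bigr)D_\phi(\x,\z).
\end{equation*}
Hence $f$ has a unique fixed point, and all trajectories converge to it geometrically. If the network varies arbitrarily in time, with the same bound $\bar\alpha$, any two trajectories approach each other geometrically.

(b) Suppose that $\sigma<1$. Then $f$ has a unique fixed point on every static network. If there is no overshoot, all trajectories converge to it geometrically.
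\end{thm}

By Remark~\ref{rem:compare}, part (a) with the constant gauge covers every system to which \cite[Theorem~1]{aa} applies.

\begin{rem}
\label{rem:damp}
The proof uses only the form \eqref{eq:split} with $W$ row-stochastic. It therefore also covers the non-diagonal interlayer couplings proposed as future work in \cite{aa}. For $0<\tau\le1$, the damped map $(1-\tau)\x+\tau f(\x)$ again has the form \eqref{eq:split}, with the same $F$, the same fixed points, and susceptibilities $1-\tau(1-\alpha_p)$. It has no overshoot when $\tau$ is small. So if $\sigma<1$, sufficiently damped updates converge on every static network.
\end{rem}

The overshoot hypothesis cannot be deleted from part (b).

\begin{ex}
\label{ex:overshoot}
Take $n=q=1$, $W=1$, $\alpha=1/4$, and $s=1$. Two sources hold the opinions $0$ and $0.8$ and receive the shares $1/2$ and $g(|x-0.8|)/2$. Here $g=1$ on $[0,0.34]$, $g=0$ on $[0.36,1]$, and $g$ is affine in between. The response $F(x)=0.5-0.1\,g(|x-0.8|)$ is nonincreasing on $\I$, so $\sigma=0$. Yet $f(0.42)=0.48$ and $f(0.48)=0.42$. In particular $\rho\ge1$, so the two indices can differ.
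\end{ex}

\subsection{Fixed-Point Analysis}

\subsubsection{Behavior Above the Thresholds}
The converse results need one more assumption.

\begin{asm}
\label{asm:local}
The attention shares of agent $i$ depend only on $\hat\x_i$, and every $F_p$ takes values in $(0,1)$.
\end{asm}

The first part holds for all weights built from the mismatch score of \cite{aa}, recalled in \eqref{eq:profile} below. The second holds, for instance, when all innate and source opinions lie in $(0,1)$.

A \emph{copy} of agent $i$ has the innate opinions of $i$ and the same attention shares, evaluated at its own opinions. An \emph{ordinary agent} follows no source and has arbitrary innate opinions. A system is \emph{built from the population} if it is an instance of \eqref{eq:model}, with the same layers and sources, whose finitely many agents are copies or ordinary agents. Its indices are at most $\rho$ and $\sigma$, so Theorem~\ref{thm:suff} applies to all such systems at once.

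\begin{thm}
\label{thm:conv}
Let Assumptions~\ref{asm:W}--\ref{asm:local} hold.

(a) If $\sigma>1$, some static system built from the population has no overshoot and has two distinct fixed points.

(b) If $\rho>1$, some system built from the population, with a network of period $3$, has two distinct trajectories of period $3$.
\end{thm}

Thus, under Assumption~\ref{asm:local} and for $\sigma\ne1$, three statements are equivalent: $\sigma<1$; every static system built from the population has a unique fixed point; every such system without overshoot has a globally attracting fixed point. Likewise, for $\rho\ne1$, all switching systems built from the population forget their initial conditions if and only if $\rho<1$.

\subsubsection{Special Case with an Explicit Test}
Suppose that each $F_p$ is a function of $x_p$ alone. This includes the scalar model of \cite{mao1}, and it still allows arbitrary social coupling between layers. The gauge can then be eliminated.

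\begin{thm}
\label{thm:pair}
Let Assumptions~\ref{asm:W}--\ref{asm:local} hold, let each $F_p$ depend only on $x_p$, and let $\lambda>0$. Where $F_p(u)\ne u$, put
\begin{equation*}
R_p(u)\triangleq\frac{F_p'(u)/\lambda-1}{F_p(u)-u}.
\end{equation*}
Then $\sigma\le\lambda$ if and only if there is a set $\mathcal D\subseteq(0,1)$ of full measure such that, for all coordinates $p,r$ and all $u,u'\in\mathcal D$,
\begin{equation}
F_p'(u)\le\lambda\max\left\{\frac{F_p(u)}{u},\frac{1-F_p(u)}{1-u}\right\},
\label{eq:one}
\end{equation}
and, whenever $F_p(u)<u<u'<F_r(u')$,
\begin{equation}
\bigl(1+(u'-u)R_p(u)\bigr)\bigl(1-(u'-u)R_r(u')\bigr)\ge1.
\label{eq:two}
\end{equation}
\end{thm}

\subsubsection{A Known Network with Unknown Bias Functions}
We now fix $A$, $W$, the innate and source opinions, and the constants $\mu_{p,k}$. For each $p$ we also fix a nonempty set $\mathcal N_p$ of coordinates. Let $\mathcal B$ consist of all source weights that satisfy Assumptions~\ref{asm:convex} and~\ref{asm:lip} with these constants and for which $b_{p,k}$ depends only on the coordinates in $\mathcal N_p$. Put $\dd\triangleq(d_p)$, $M(\vv)_p\triangleq\max_{r\in\mathcal N_p}v_r$, and $Z\triangleq(I-AW)^{-1}$. The sufficiency below is a standard small-gain argument. The theorem adds that this argument loses nothing.

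\begin{thm}
\label{thm:fixed}
Under Assumption~\ref{asm:W}, the following are equivalent.

(i) There is $\vv>\mathbf 0$ with $AW\vv+\dd\circ M(\vv)<\vv$.

(ii) There is a norm in which $f$ is a contraction for all weights in $\mathcal B$.

(iii) The map $f$ has a unique fixed point for all weights in $\mathcal B$.

\noindent If every $\mathcal N_p$ contains all coordinates, as in \cite[Theorem~1]{aa}, then (i) is equivalent to $\|Z\dd\|_\infty<1$.
\end{thm}

Condition~\eqref{eq:kappa} is the special choice $\vv=\one$ in (i).

\section{Thresholds for Specific Bias Profiles}
\label{sec:profiles}

In this section the shares are functions of the mismatch score of \cite{aa}:
\begin{equation}
a_{p,k}(\x)=\omega_{p,k}\,g_{p,k}(\beta_{p,k}),\qquad
\beta_{p,k}\triangleq\mathbf c_{p,k}^\top|\hat\x_i-\hat\y_k|,\qquad p=(l,i).
\label{eq:profile}
\end{equation}
Here $\mathbf c_{p,k}$ is a probability vector, $\omega_{p,k}\ge0$, and $\sum_k\omega_{p,k}\le1$. Each \emph{profile} $g_{p,k}:\I\to(0,1)$ is Lipschitz and nonincreasing. The score is piecewise affine with nonzero gradient, so the chain rule applies a.e. The sources are \emph{extreme} if $\hat\y_k\in\{0,1\}^q$ for all $k$. The mismatch is \emph{topic-wise} if $\mathbf c_{p,k}$ is the $l$th unit vector for every $p=(l,i)$.

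With extreme sources and a common profile $g$, condition \eqref{eq:kappa} holds for all innate opinions and all $\omega_{p,k}$ only if the Lipschitz constant of $g$ is below $1$. This is the benchmark for what follows.

The response $F_p$ is a convex combination of $s_p$ and the functions $s_p+g_{p,k}(\beta_{p,k})(y_{l,k}-s_p)$. For extreme sources, it is therefore a convex combination of constants and of the functions
\begin{equation}
g_{p,k}(\beta_{p,k})\quad\text{if }y_{l,k}=1,\qquad\qquad
1-g_{p,k}(\beta_{p,k})\quad\text{if }y_{l,k}=0.
\label{eq:atoms}
\end{equation}
These take values in $(0,1)$. By Lemma~\ref{lem:basic}, to bound an index it suffices to check the corresponding inequality for the functions \eqref{eq:atoms} with one common $\phi$, which may vanish at $0$ and $1$.

\begin{cor}
\label{cor:sqrt}
Assume \eqref{eq:profile} with extreme sources and topic-wise mismatch. If every $\sqrt{g_{p,k}}$ is convex, then $\sigma\le\max_{p,k}\sqrt{g_{p,k}(0)}<1$, and on every static network all trajectories converge geometrically to a unique fixed point. Uniqueness can fail if convexity of $g^{1/2}$ is replaced by convexity of $g^\gamma$, for any $\gamma>1/2$.
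\end{cor}

\begin{proof}
The functions \eqref{eq:atoms} are $g(1-u)$ and $1-g(u)$, where $u=x_p$. Both are nondecreasing, so there is no overshoot. Take $\phi(u)=u(1-u)$, for which $L_\phi(u,v)=u^2+(1-2u)v$. By the symmetry $u\mapsto1-u$, it suffices to treat $F(u)=g(1-u)$. Let $w=\sqrt F$ and $\lambda=w(1)<1$. Convexity gives $(1-u)w'\le\lambda-w\le\lambda(1-w)$. Hence
\begin{equation*}
F'(u)\phi(u)\le2\lambda uw(1-w)\le\lambda\bigl[(u-w)^2+2uw(1-w)\bigr]=\lambda L_\phi(u,F(u)),
\end{equation*}
and Theorem~\ref{thm:suff}(b) applies.

For the last claim we may assume $\gamma<1$, since convexity of $g^\gamma$ is inherited by larger exponents. Let
\begin{equation*}
g(\beta)=\max\bigl\{\epsilon,\ (1-\epsilon)(1-2\gamma\beta)\bigr\}^{1/\gamma}.
\end{equation*}
This is a profile, and $g^\gamma$ is convex. Put $z=\gamma/(1-\gamma)>1$. As $\epsilon\downarrow0$, the slope $|g'(1/2)|$ tends to $2(1+z)^{-1/z}$, which exceeds $1$ because $2^z>1+z$. Fix a small $\epsilon$ with $|g'(1/2)|>1$. Take $q=1$ and two agents. One has innate opinion $0$ and follows a source at $1$, and the other has innate opinion $1$ and follows a source at $0$. With $\omega=1$, their responses are $g(1-u)$ and $1-g(u)$. The average of these fixes $1/2$, is smooth near it, and has slope $|g'(1/2)|$ there. By Lemma~\ref{lem:basic}(a), for every gauge the average satisfies \eqref{eq:S} with $\lambda=\sigma(\phi)$. Letting $u\to1/2$ gives $\sigma(\phi)\ge|g'(1/2)|$. Thus $\sigma>1$, and Theorem~\ref{thm:conv}(a) applies.
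\end{proof}

\begin{ex}
The profiles $g_0e^{-\nu\beta}$ and $g_0(1+\nu\beta)^{-t}$, with $0<g_0<1$ and $\nu,t>0$, have convex square roots. They may differ from agent to agent, and $\nu$ may be arbitrarily large. For $g(\beta)=0.9e^{-50\beta}$ the Lipschitz constant is $45$, yet in the setting of Corollary~\ref{cor:sqrt} we have $\sigma\le\sqrt{0.9}$.
\end{ex}

When disagreement on one topic affects attention on another, the exponential profile has a finite threshold.

\begin{cor}
\label{cor:exp}
Assume \eqref{eq:profile} with extreme sources, arbitrary $\mathbf c_{p,k}$, and the common profile $g(\beta)=g_0e^{-\nu\beta}$, where $0<g_0<1$ and $\nu>0$. If the Lipschitz constant $g_0\nu$ is below $e$, then $\rho<1$. If $g_0\nu>e$, some static system of this form with $q=m=2$ has two fixed points.
\end{cor}

\begin{proof}
Define $\lambda>0$ by $\lambda e^\lambda=g_0\nu$. Suppose first that $g_0\nu<e$, so that $\lambda<1$. Take $\phi(u)=\min\{u,1-u,\lambda/\nu\}$. For $y\in\{0,1\}$ we have $\phi(u)=\phi(|u-y|)$. By Jensen's inequality, the left side of \eqref{eq:R} for either function in \eqref{eq:atoms} is at most
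\begin{equation*}
\nu g(\beta)\phi(\beta)\le Q\triangleq g_0e^{-t}\min\{t,\lambda\},\qquad t\triangleq\nu\beta.
\end{equation*}
We have three bounds:
\begin{equation*}
Q\le\lambda g(\beta),\qquad
Q\le g_0(1-e^{-t})\le g_0(1-g(\beta)),\qquad
Q\le g_0\lambda e^{-\lambda}=\lambda\cdot\frac\lambda\nu.
\end{equation*}
The last one uses that $te^{-t}$ increases on $[0,1]$. Hence $Q\le\max\{\lambda,g_0\}\,\phi(g(\beta))$. Since $\phi(g)=\phi(1-g)$, we obtain $\rho\le\max\{\lambda,g_0\}<1$.

Now let $g_0\nu>e$, so that $\lambda>1$. Consider one agent with innate opinion $(0,0)$ and opinion $(\xi_1,\xi_2)$. On topic $1$ it follows the source $(1,0)$ and measures mismatch on topic $2$. On topic $2$ it follows the source $(0,1)$ and measures mismatch on topic $1$. With $\omega=1$, its responses are $g(\xi_2)$ and $g(\xi_1)$. The point $u=\lambda/\nu=g_0e^{-\lambda}$ satisfies $g(u)=u$ and $|g'(u)|=\lambda$. Letting $(\xi_1,\xi_2)\to(u,u)$ in \eqref{eq:S} gives $\sigma(\phi)\ge\lambda$ for every gauge. Theorem~\ref{thm:conv}(a) applies.
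\end{proof}

\begin{cor}
\label{cor:concave}
Assume \eqref{eq:profile} with arbitrary $\mathbf c_{p,1}$ and a single source of opinion $y\one$, where $y\in\I$. If all profiles are concave, then $\rho<1$, whatever their Lipschitz constants.
\end{cor}

\begin{proof}
Take $\phi(u)=1+\epsilon-|u-y|$. By Lemma~\ref{lem:basic}(a), it suffices to treat $F=s+g(\beta)(y-s)$. Then $|F-y|\le1-g(\beta)$, so $\phi(F)\ge g(\beta)$. Concavity gives $|g'(\beta)|(1-\beta)\le g(\beta)-g(1)$. For small $\epsilon$, the left side of \eqref{eq:R} is therefore at most
\begin{equation*}
|g'(\beta)|(1-\beta+\epsilon)\le g(\beta)-\tfrac12g(1)\le\bigl(1-\tfrac12g(1)\bigr)\phi(F).
\end{equation*}
There are finitely many profiles, and each has $g(1)>0$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The smallness condition of \cite{aa} is the constant case of a criterion that ranges over concave gauges. For agents with local responses in $(0,1)$, the two resulting indices are the thresholds for uniqueness on all static networks and for loss of memory on all switching networks built from the population. The shape of a bias profile can matter more than its slope: some arbitrarily steep profiles are safe on every static network, while cross-topic mismatch alone can create a second steady state.

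Several limitations remain. The converse theorem is a worst-case statement, and a particular network may behave well even when $\sigma>1$. We give no bound on the size of the network it constructs, and we do not decide the cases $\sigma=1$ and $\rho=1$. Finally, when $\sigma<1\le\rho$, a static system with overshoot has a unique fixed point but may oscillate, as in Example~\ref{ex:overshoot}. We do not have an exact convergence criterion for that range.

\appendices

\section{Proof of Theorem~\ref{thm:suff}}

We use the following fact. Let $H$ be continuous on a closed cube and locally Lipschitz in its interior, and let $\w$ be a fixed vector with $\nabla H\cdot\w\le C$ a.e. Then $H(\bzeta+\w)-H(\bzeta)\le C$ whenever both points lie in the cube. Indeed, by Fubini's theorem the bound can be integrated along almost every interior segment parallel to $\w$. The result extends to all such segments by continuity, and to segments that meet the boundary by shrinking them toward the center.

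Given a gauge $\phi$ and $\lambda<1$, put
\begin{equation*}
\Phi(u)\triangleq\int_0^u\frac{dv}{\phi(v)},\qquad
\delta\triangleq(1-\bar\alpha)(1-\lambda)\frac{\phi_{\min}}{\phi_{\max}}.
\end{equation*}
The substitution $\zeta_r=\Phi(x_r)$ is a $C^1$ diffeomorphism from $\I^{nq}$ onto the cube $[0,\Phi(1)]^{nq}$. It turns $D_\phi$ into the infinity norm, and $\partial/\partial\zeta_r=\phi(x_r)\,\partial/\partial x_r$. Write $\tilde f_p(\bzeta)\triangleq\Phi(f_p(\x))$.

\emph{Part (a).} Let $\lambda=\rho(\phi)$. By \eqref{eq:split}, \eqref{eq:R}, and Jensen's inequality, a.e.
\begin{align*}
\sum_r|\partial_rf_p|\,\phi(x_r)
&\le\alpha_p\sum_rW(p,r)\phi(x_r)+(1-\alpha_p)\lambda\phi(F_p)\\
&\le\phi(f_p)-(1-\alpha_p)(1-\lambda)\phi(F_p).
\end{align*}
Division by $\phi(f_p)$ gives $\sum_r|\partial\tilde f_p/\partial\zeta_r|\le1-\delta$. By the fact above, $\tilde f$ is $(1-\delta)$-Lipschitz in the infinity norm. Banach's theorem gives the claim for static networks. Neither $\phi$ nor $\delta$ depends on the network, which gives the claim for switching networks.

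\emph{Part (b).} Choose $\phi$ with $\lambda=\sigma(\phi)<1$, and define
\begin{equation*}
G_p(\bzeta)\triangleq\frac{f_p(\x)-x_p}{\phi(x_p)}.
\end{equation*}
This function is continuous on the cube and locally Lipschitz inside it. Differentiation gives, a.e.,
\begin{equation}
\phi(x_p)\Bigl(\frac{\partial G_p}{\partial\zeta_p}+\sum_{r\ne p}\Bigl|\frac{\partial G_p}{\partial\zeta_r}\Bigr|\Bigr)
=\partial_pf_p\,\phi(x_p)+\sum_{r\ne p}|\partial_rf_p|\,\phi(x_r)-L_\phi(x_p,f_p).
\label{eq:Gder}
\end{equation}
By \eqref{eq:S}, the first two terms on the right add up to at most
\begin{equation*}
\alpha_p\sum_rW(p,r)\phi(x_r)+(1-\alpha_p)\lambda L_\phi(x_p,F_p).
\end{equation*}
Since $L_\phi(x_p,\cdot)$ is affine and dominates $\phi$,
\begin{equation*}
L_\phi(x_p,f_p)\ge\alpha_p\sum_rW(p,r)\phi(x_r)+(1-\alpha_p)L_\phi(x_p,F_p).
\end{equation*}
So \eqref{eq:Gder} is at most $-(1-\alpha_p)(1-\lambda)L_\phi(x_p,F_p)\le-\delta\phi_{\max}$. The fact above, with $\w=\bzeta-\bzeta'$, now yields
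\begin{equation}
G_p(\bzeta)-G_p(\bzeta')\le-\delta\|\bzeta-\bzeta'\|_\infty
\quad\text{whenever}\quad\zeta_p-\zeta_p'=\|\bzeta-\bzeta'\|_\infty.
\label{eq:key}
\end{equation}
A fixed point exists by Brouwer's theorem, and all $G_p$ vanish at every fixed point. Any two points satisfy the condition in \eqref{eq:key} for some $p$, possibly after exchanging them. Hence the fixed point $\bzeta^*$ is unique.

Assume now that there is no overshoot. Put $\delta'\triangleq\delta\phi_{\min}/\phi_{\max}$, and let $K\ge1$ be a Lipschitz constant of $\tilde f$. If $\zeta_p-\zeta_p^*=\|\bzeta-\bzeta^*\|_\infty=t$, then \eqref{eq:key} gives $f_p(\x)\le x_p-\delta t\phi_{\min}$. As $\Phi'\ge1/\phi_{\max}$, it follows that
\begin{equation}
\tilde f_p(\bzeta)-\zeta_p^*\le(1-\delta')t.
\label{eq:face}
\end{equation}
For a general $\bzeta$, let
\begin{equation*}
T\triangleq\|\bzeta-\bzeta^*\|_\infty,\qquad
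t\triangleq\min\{T,\Phi(1)-\zeta_p^*\},\qquad
E\triangleq\tilde f_p(\bzeta)-\zeta_p^*.
\end{equation*}
Raise $\zeta_p$ to $\zeta_p^*+t$, which does not decrease $\tilde f_p$. Then project every other $\zeta_r$ onto $[\zeta_r^*-t,\zeta_r^*+t]$, which changes $\tilde f_p$ by at most $K(T-t)$. The new point lies in the cube and \eqref{eq:face} applies to it. Therefore
\begin{equation*}
E\le(1-\delta')t+K(T-t).
\end{equation*}
If $t=T$, then $E\le(1-\delta')T\le KT/(K+\delta')$. Otherwise $t=\Phi(1)-\zeta_p^*$, so $E\le t$. Adding $K-1+\delta'$ times this inequality to the preceding one gives $(K+\delta')E\le KT$. The same bound for $-E$ follows by the reflection $u\mapsto1-u$. Thus
\begin{equation*}
\|\tilde f(\bzeta)-\bzeta^*\|_\infty\le\frac{K}{K+\delta'}\,\|\bzeta-\bzeta^*\|_\infty,
\end{equation*}
which proves geometric convergence.

\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

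We first show that, when no suitable gauge exists, there is a concave polygonal function that violates the required inequality at \emph{every} corner. We then place agents at the corners.

A \emph{tent} is a concave function on $\I$ with finitely many affine pieces that vanishes at $0$ and $1$ and is positive in between. Its \emph{corners} are the points of $(0,1)$ where its slope changes. A \emph{test} is a pair $(u,\ell)$, where $u\in(0,1)$ and $\ell(\phi)$ is a finite real linear combination of values of $\phi$ at points of $(0,1)$. A function $\phi$ \emph{passes} the test if $\ell(\phi)\le\phi(u)$.

\begin{lem}
\label{lem:alt}
For any family of tests, at least one of the following holds.

(i) Some continuous concave function on $\I$, positive on $(0,1)$, passes all the tests.

(ii) There is a tent $\psi$ such that, for every corner $u$ of $\psi$, the family contains a test $(u,\ell)$ with $\ell(\psi)>\psi(u)$.
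\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of nonnegative concave functions on $\I$ with $\phi(1/2)=1$. These functions are bounded by $2$ and positive on $(0,1)$. By Tychonoff's theorem, $\mathcal K$ is compact under pointwise convergence. Each test defines a closed subset. If some $\phi\in\mathcal K$ passes all tests, we replace its endpoint values by its one-sided limits and obtain (i). Otherwise there are finitely many tests $(u_j,\ell_j)$ such that every member of $\mathcal K$ fails at least one of them.

Let $\mathcal C\subset\mathcal K$ consist of the tents in $\mathcal K$ whose corners are among the $u_j$. This set is nonempty, compact, convex, and finite-dimensional. For $\psi\in\mathcal C$, let $U\psi$ be the function whose graph is the upper boundary of the convex hull of $(0,0)$, $(1,0)$, and the points $(u_j,\ell_j(\psi))$. It depends continuously on $\psi$. For some $j$ we have
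\begin{equation}
(U\psi)(u_j)\ge\ell_j(\psi)>\psi(u_j)>0,
\label{eq:fail}
\end{equation}
so $U\psi$ is a tent. The map $\psi\mapsto U\psi/(U\psi)(1/2)$ sends $\mathcal C$ continuously into itself. By Brouwer's theorem, $U\psi=c\psi$ for some $\psi\in\mathcal C$, and $c>1$ by \eqref{eq:fail}. If $u$ is a corner of $\psi$, then $(u,c\psi(u))$ is a vertex of the convex hull. It thus equals some $(u_j,\ell_j(\psi))$, which gives (ii).
\end{proof}

By Assumption~\ref{asm:local}, we may regard $F_p$, for $p=(l,i)$, as a function of $\bxi=\hat\x_i\in\I^q$. The left side of \eqref{eq:S} becomes
\begin{equation*}
N_{p,\bxi}(\phi)\triangleq\partial_lF_p(\bxi)\phi(\xi_l)+\sum_{j\ne l}|\partial_jF_p(\bxi)|\,\phi(\xi_j).
\end{equation*}
Let $\mathcal E\subseteq(0,1)^q$ be any set of full measure on which all responses are differentiable.

\begin{lem}
\label{lem:tent}
If $\sigma>\lambda>0$, there is a tent $\psi$ with the following property. For every corner $u$ there are $p=(l,i)$ and $\bxi\in\mathcal E$ with $\xi_l=u$ such that, with $v=F_p(\bxi)$ and for all small $h>0$,
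\begin{equation}
\psi(u)-h\Bigl(\frac{N_{p,\bxi}(\psi)}{\lambda}-\psi(u)\Bigr)<\psi\bigl(u-h(v-u)\bigr).
\label{eq:violate}
\end{equation}
\end{lem}

\begin{proof}
For each $p=(l,i)$ and $\bxi\in\mathcal E$, put $u=\xi_l$ and $v=F_p(\bxi)$. For each $h>0$ with $u-h(v-u)\in(0,1)$, form the test $(u,\ell)$ with
\begin{equation*}
\ell(\phi)=\frac{\phi(u-h(v-u))+hN_{p,\bxi}(\phi)/\lambda}{1+h}.
\end{equation*}
Suppose that case (i) of Lemma~\ref{lem:alt} occurs. Then
\begin{equation*}
\frac{N_{p,\bxi}(\phi)}{\lambda}\le\phi(u)+\frac{\phi(u)-\phi(u-h(v-u))}{h}.
\end{equation*}
Letting $h\downarrow0$ gives \eqref{eq:S} wherever $\phi'(u)$ exists, hence a.e. Lemma~\ref{lem:basic}(b) then gives $\sigma\le\lambda$, a contradiction. So case (ii) occurs, which gives \eqref{eq:violate} for one value of $h$ at each corner. The right side minus the left side is concave in $h$ and vanishes at $h=0$. The inequality therefore holds for all smaller positive $h$.
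\end{proof}

Both constructions follow two states at once. For a small parameter $\epsilon>0$, we \emph{represent} an ordered pair of values $(z+\epsilon w,\,z-\epsilon w)$ by the point $(z,w)$ of the plane. This representation commutes with convex combinations. Given a tent $\psi$ and $0<\theta\le1$, let
\begin{equation*}
\mathcal P_\theta\triangleq\{(z,w):z\in\I,\ |w|\le\theta\psi(z)\}.
\end{equation*}
This is a convex polygon. Its vertices are $(0,0)$, $(1,0)$, and the points $(u,\pm\theta\psi(u))$ for the corners $u$. Rows of the matrices $W_j$ that are not specified below are self-loops, and $\Lambda_{j,j}$ has entry $1$ for every agent unless stated otherwise.

\subsection{Proof of Part (a)}

Take $\psi$ from Lemma~\ref{lem:tent} with $\lambda=1$.

\emph{Step 1: copies.} For each corner $u$, with its data $p=(l,i)$, $\bxi$, and $v$, define $\w\in\mathbb R^q$ by
\begin{equation*}
w_l=\psi(u),\qquad w_j=\theta^2\sign(\partial_jF_p(\bxi))\,\psi(\xi_j)\quad(j\ne l).
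\end{equation*}
Introduce a copy of agent $i$ whose opinions in the two states are $\bxi\pm\epsilon\w$. Its opinion in layer $j$ is represented by $X_j=(\xi_j,w_j)$. Let $Y_j$ represent the responses $F_{(j,i)}(\bxi\pm\epsilon\w)$. By the Lipschitz property, the $Y_j$ stay bounded as $\epsilon\to0$. By differentiability, $Y_l\to(v,\nabla F_p(\bxi)\cdot\w)$. Give the copy the susceptibility $1/(1+h_j)$ in layer $j$, where $h_j>0$. This coordinate is then at rest in both states exactly when its social input is represented by
\begin{equation*}
S_j\triangleq X_j-h_j(Y_j-X_j).
\end{equation*}

\emph{Step 2: parameters.} We make all $S_j$ lie in $\mathcal P_\theta$ by the following successive choices.
\begin{enumerate}
\item For each corner, choose $h_l$ so small that \eqref{eq:violate} holds and its left side is positive.
\item Choose $\theta<1$, common to all corners, so close to $1$ that $\lim_{\epsilon\to0}S_l$ is interior to $\mathcal P_\theta$. This is possible by the first choice, since $\nabla F_p(\bxi)\cdot\w\to N_{p,\bxi}(\psi)$ as $\theta\to1$.
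\item For $j\ne l$, the point $X_j$ is interior to $\mathcal P_\theta$ and $Y_j$ is bounded. Choose $h_j$ so small that $S_j\in\mathcal P_\theta$ for all small $\epsilon$.
\item Choose a common $\epsilon$ so small that, for all corners, $\bxi\pm\epsilon\w\in\I^q$ and every $S_j$ lies in $\mathcal P_\theta$.
\end{enumerate}
For each copy, add a twin with the same susceptibilities and with $-\w$ in place of $\w$. Its points $X_j,Y_j,S_j$ are the images of those of the copy under $(z,w)\mapsto(z,-w)$. Its required inputs thus lie in $\mathcal P_\theta$ as well. From now on, ``copies'' includes the twins.

\emph{Step 3: wiring.} To each copy attach a \emph{relay}. This is an ordinary agent with innate opinion $u$ and susceptibility $\theta$ in every layer. Its entry of $\Lambda_{j,l}$ is $1$ for every $j$, and its row of $W_l$ selects the copy. At rest, all coordinates of the relay are represented by $(u,\theta\psi(u))$, or by $(u,-\theta\psi(u))$ in the case of a twin. Add two ordinary agents with zero susceptibility and innate opinions $\mathbf 0$ and $\one$.

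Every vertex of $\mathcal P_\theta$ is now held by some agent in every layer. Write each $S_j$ as a convex combination of these vertices, and use the coefficients as the copy's row of $W_j$. All coordinates of all agents are then at rest in both states. The two states differ because $\psi(u)>0$. The copies have susceptibilities in $(0,1)$, so the weights $b=a(1-\alpha)/\alpha$ are well defined and satisfy Assumptions~\ref{asm:convex} and~\ref{asm:lip}.

\emph{Step 4: overshoot.} Ordinary agents have no overshoot. Damp the updates of the copies as in Remark~\ref{rem:damp}. This only raises their susceptibilities and mixes self-loops into their rows of the $W_j$, so the system is still built from the population. It keeps both fixed points, and for small $\tau$ it has no overshoot.

\subsection{Proof of Part (b)}

For all $p$ and $\bxi\in\mathcal E$, form the test $(F_p(\bxi),\ell)$ with $\ell(\phi)=\sum_j|\partial_jF_p(\bxi)|\,\phi(\xi_j)$. Case (i) of Lemma~\ref{lem:alt} would give $\rho\le1$ by Lemma~\ref{lem:basic}(b). So there is a tent $\psi$ each of whose corners has the form $u=F_p(\bxi)$, $p=(l,i)$, with $\ell(\psi)>\psi(u)$. Choose $0<\theta<1$ such that $\theta\ell(\psi)>\psi(u)$ at all corners, and set
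\begin{equation*}
w_j=\theta\sign(\partial_jF_p(\bxi))\,\psi(\xi_j),\qquad j\in[q].
\end{equation*}
Then every $X_j=(\xi_j,w_j)$ is interior to $\mathcal P_1$, and $\nabla F_p(\bxi)\cdot\w=\theta\ell(\psi)$.

Introduce copies, twins, relays, and the two agents at $\mathbf 0$ and $\one$ as before. At time $0$, a copy holds $\bxi\pm\epsilon\w$, its twin holds $\bxi\mp\epsilon\w$, and every ordinary agent holds its innate opinion. Let $\eta>0$ be small. In the first two updates, the copies have susceptibility $\eta$ and listen only to themselves. The relays have susceptibility $0$ in the first update and $1-\eta$ in the second.

As $\eta,\epsilon\to0$, the point representing layer $l$ of a copy at time $1$ tends to $(u,\theta\ell(\psi))$, and that of its twin tends to $(u,-\theta\ell(\psi))$. The same holds for every layer of their relays at time $2$. So at time $2$, in each layer, the convex hull of the points held by ordinary agents tends to a polygon containing $\mathcal P_1$. For all small $\eta$ and $\epsilon$, this hull contains every $X_j$ and its mirror image in its interior. Fix such $\eta$ and $\epsilon$.

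Let $Y_j'$ represent the responses of a copy at time $2$. For small $h>0$, the point $X_j-h(Y_j'-X_j)$ lies in the hull. In the third update, give the copy susceptibility $1/(1+h)$ and choose its row of $W_j$ to produce this point as its social input. Treat the twins symmetrically, and give the relays susceptibility $0$. At time $3$, both states are back at their initial values. Repeating the three updates gives two distinct trajectories of period $3$.

\section{Proof of Theorem~\ref{thm:pair}}

\emph{Necessity.} Suppose first that some gauge has $\sigma(\phi)\le\lambda$, and put $\chi=\phi'/\phi$. On a set of full measure, \eqref{eq:S} reads
\begin{equation*}
F_p'(u)/\lambda-1\le\chi(u)\,(F_p(u)-u).
\end{equation*}
Since $L_\phi(u,0)$ and $L_\phi(u,1)$ are positive, $-1/(1-u)<\chi(u)<1/u$. This gives \eqref{eq:one}. If $F_p(u)<u<u'<F_r(u')$, then $R_p(u)\ge\chi(u)$ and $R_r(u')\le\chi(u')$. By \eqref{eq:tangent},
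\begin{equation*}
1+(u'-u)R_p(u)\ge\frac{\phi(u')}{\phi(u)},\qquad
1-(u'-u)R_r(u')\ge\frac{\phi(u)}{\phi(u')}.
\end{equation*}
Multiplying gives \eqref{eq:two}. If we know only that $\sigma\le\lambda$, we apply this argument along a sequence $\lambda_k\downarrow\lambda$, intersect the sets of full measure, and pass to the limit.

\emph{Sufficiency.} Suppose that \eqref{eq:one} and \eqref{eq:two} hold but $\sigma>\lambda$. Apply Lemma~\ref{lem:tent} with $\mathcal E=\mathcal D^q$. Let $u_1<\dots<u_J$ be the corners of $\psi$, which lie in $\mathcal D$. Let $p_j$ be the coordinate attached to $u_j$, and put $v_j=F_{p_j}(u_j)$. If $\gamma$ is either one-sided slope of $\psi$ at $u_j$, the right side of \eqref{eq:violate} is at most $\psi(u_j)-h\gamma(v_j-u_j)$. Hence
\begin{equation}
\frac{F_{p_j}'(u_j)}{\lambda}-1>\frac{\gamma}{\psi(u_j)}\,(v_j-u_j).
\label{eq:corner}
\end{equation}
By \eqref{eq:one}, this excludes $v_j=u_j$. On the first piece of $\psi$ we have $\gamma/\psi(u_1)=1/u_1$, so \eqref{eq:one} also excludes $v_1>u_1$. In the same way, the last piece excludes $v_J<u_J$. Thus $v_1<u_1$ and $v_J>u_J$, and there is $j$ with
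\begin{equation*}
v_j<u_j<u_{j+1}<v_{j+1}.
\end{equation*}
Let $\Delta=u_{j+1}-u_j$. Applying \eqref{eq:corner} at both corners, with $\gamma$ the slope between them, gives
\begin{equation*}
1+\Delta R_{p_j}(u_j)<\frac{\psi(u_{j+1})}{\psi(u_j)},\qquad
1-\Delta R_{p_{j+1}}(u_{j+1})<\frac{\psi(u_j)}{\psi(u_{j+1})}.
\end{equation*}
By \eqref{eq:one}, $R_{p_j}(u_j)\ge-1/(1-u_j)$ and $R_{p_{j+1}}(u_{j+1})\le1/u_{j+1}$. So both left sides are positive. Their product is then below one, which contradicts \eqref{eq:two}.

\section{Proof of Theorem~\ref{thm:fixed}}

Since $\|AW\|_\infty\le\bar\alpha<1$, we have $Z=\sum_{t\ge0}(AW)^t\ge I$ entrywise.

Assume (i). If $|\x-\z|\le t\vv$, then \eqref{eq:model} gives $|f(\x)-f(\z)|\le t\,(AW\vv+\dd\circ M(\vv))$. So $f$ is a contraction for the norm $\max_p|x_p|/v_p$, which proves (ii). Banach's theorem shows that (ii) implies (iii).

Now suppose that (i) fails. For $\epsilon>0$, apply Brouwer's theorem on the probability simplex to the normalization of $\vv\mapsto Z(\dd\circ M(\vv)+\epsilon\one)$. This gives $\vv_\epsilon>\mathbf 0$ and $c_\epsilon>0$ with
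\begin{equation*}
c_\epsilon(I-AW)\vv_\epsilon=\dd\circ M(\vv_\epsilon)+\epsilon\one.
\end{equation*}
If $c_\epsilon\le1$, then $\vv_\epsilon$ would satisfy (i). So $c_\epsilon>1$, and $c_\epsilon$ stays bounded as $\epsilon\to0$. Along a subsequence we obtain a probability vector $\vv$ and $c\ge1$ with
\begin{equation}
\vv=AW\vv+c^{-1}\dd\circ M(\vv).
\label{eq:eig}
\end{equation}
Pick $r(p)\in\mathcal N_p$ with $v_{r(p)}=M(\vv)_p$. Choose $b_0>0$ with $\bar\alpha(1+2mb_0)\le1$, and $\eta>0$ with $\eta\mu_{p,k}\le b_0$ for all $p,k$. Let $\x^0$ be the fixed point for the constant weights $b_0$. Let $\clip$ denote projection onto $[-\eta,\eta]$, and define
\begin{equation*}
b_{p,k}(\x)=b_0+c^{-1}\mu_{p,k}\sign(y_{l,k}-s_p)\,\clip\bigl(x_{r(p)}-x^0_{r(p)}\bigr).
\end{equation*}
These weights take values in $[0,2b_0]$ and belong to $\mathcal B$.

Let $0\le t\le\eta$. By \eqref{eq:eig}, the vector $\x^0+t\vv$ solves the linear fixed-point equation for the constant weights $b_0+c^{-1}\mu_{p,k}\sign(y_{l,k}-s_p)\,tv_{r(p)}$. These constants satisfy Assumption~\ref{asm:convex}, so the unique solution of that equation lies in $\I^{nq}$. They are also the values of $b_{p,k}$ at $\x^0+t\vv$. Hence every $\x^0+t\vv$ is a fixed point of $f$, and (iii) fails.

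Finally, let $M(\vv)=\|\vv\|_\infty\one$ for $\vv\ge\mathbf 0$. Then (i) gives $\vv>\|\vv\|_\infty Z\dd$, so $\|Z\dd\|_\infty<1$. Conversely, if $\|Z\dd\|_\infty<1$, then for small $\epsilon>0$ the vector $\vv=Z(\dd+\epsilon\one)$ has norm at most one and satisfies (i).

\end{document}
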